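# A TRICHOTOMY FOR ATTENTION ON POINT CLOUDS OF UNBOUNDED CARDINALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On point clouds of unrestricted size, PointNet approximates the functions that are uniformly continuous for the Hausdorff metric, and averaged DeepSets approximates those for the Wasserstein metric. We determine when softmax attention merges the two classes, and bound the cost in layers and heads. We study ReLU transformers with $L$ layers, $H$ heads, two register tokens, unrestricted width and exact arithmetic, whose logits are multiplied by $\beta_n\ge1$ on clouds of $n$ points in $[0,1]^d$. Every sequence $\beta_n$ falls into one of three cases. If it is $o(\log n)$ along a subsequence, no nonconstant Hausdorff-continuous function is approximable. Otherwise, if it is $n^{o(1)}$ along a subsequence, the worst-case error on Lipschitz targets is $\Theta(H^{-1/d})^L$. In the remaining case the error is exponentially small in $H$ at a fixed depth. For $\beta_n=n$, three layers and $d+2$ heads are universal for both classes at once.

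## 1 INTRODUCTION

In *Limitations for Learning from Point Clouds*, Bueno & Hylton (2019) identified the uniform closures of PointNet (Qi et al., 2017a) and averaged DeepSets (Zaheer et al., 2017) over clouds of all cardinalities. The first sees shape, the second sees density, and on a cube they share only the constants. The authors asked what could be gained by merging the two.

Attention is a natural candidate, since softmax interpolates between an average and a maximum. The interpolation is governed by the scale $\beta_n$ of the logits, which may depend on the number $n$ of points. Our three main results are roughly as follows. Width is unrestricted, two register tokens are present, and one network must serve every cardinality.

1) Transformers approximate nonconstant Hausdorff-continuous functions if and only if $\beta_n=\Omega(\log n)$. In that case they approximate every function that is uniformly continuous for the two metrics jointly (Theorems 3.2 and 4.1).

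2) For $\Omega(\log n)\le\beta_n\le n^{o(1)}$, the worst-case error on Lipschitz targets is $\Theta(H^{-1/d})^L$ (Theorem 3.1). Even the mean distance from the domain to the cloud cannot be approximated with boundedly many layers and heads (Theorem 4.3).

3) For $\beta_n\ge n^{\Omega(1)}$, the error at a fixed depth is exponentially small in $H$. It vanishes for $\beta_n=n$, $L=3$, $H=d+2$ (Theorem 3.4). For ReLU networks at superpolynomial scales it is positive again (Theorem 4.4).

The main tool is a collapse lemma. At subpolynomial scales, the density of a cloud can be chosen so that every head in every layer makes a hard selection. A Hausdorff-continuous target does not notice the density. This gives lower bounds at every depth, with no restriction on width or precision.

The closest positive results are those of Furuya et al. (2024), who prove Wasserstein universality at constant scale, and the general framework of Yao et al. (2026). The lower bounds of Wagstaff et al. (2022) and Syed et al. (2026) concern the width of a single pooling at fixed cardinality. Hahn (2020) observed that unscaled softmax dilutes individual tokens. Logarithmic scaling was proposed by Chiang & Cholak (2022) and Nakanishi (2025), and Chen et al. (2025) found it critical in a model of rank collapse. Yang et al. (2024) use scaling to simulate hard attention. Our collapse lemma goes in the other direction, and ends in the hard-attention normal form of Hao et al. (2022).

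## 2 PRELIMINARIES

### 2.1 Transformer Architectures

Let $\Omega=[0,1]^d$. All distances between points use the supremum norm. Let $\mathcal F(\Omega)$ be the set of nonempty finite subsets of $\Omega$. Fix real numbers $\beta_n\ge1$ and put
$$\alpha=\liminf_{n\to\infty}\frac{\beta_n}{\log n},\qquad \gamma=\liminf_{n\to\infty}\frac{\log\beta_n}{\log n}.$$
Note that $\gamma>0$ implies $\alpha>0$. If $\alpha>0$, then for each $\tau>0$ all sufficiently large $M$ satisfy
$$(n+2)e^{-\beta_nM\tau}\le1\quad\text{for every }n.\tag{1}$$

The *tokens* of an $n$-point cloud $A$ are its points together with two *registers*. A point $x$ starts in a state $e(x)\in\mathbb R^w$, and the registers start in two fixed states. A layer with $H$ heads updates the states $h(x)$ by
$$a_i(x)=\frac{\sum_y e^{\beta_n\langle q_i(h(x)),k_i(h(y))\rangle}\,v_i(h(y))}{\sum_y e^{\beta_n\langle q_i(h(x)),k_i(h(y))\rangle}},\qquad h'(x)=g\big(h(x),a_1(x),\dots,a_H(x)\big),$$
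where $y$ ranges over all tokens. We call the inner product the *score*. After $L$ layers, the output $T(A)$ is a function $\rho$ of the state of the first register.

The maps $e,q_i,k_i,v_i,g,\rho$ may change from layer to layer but do not depend on $n$. The width $w$ is arbitrary. We call $T$ a *Lipschitz transformer* if these maps are locally Lipschitz. This allows residual connections, the usual activations, and layer normalization with a positive stabilizing constant.

We call $T$ a *ReLU transformer* if the maps are ReLU networks. These are exactly the continuous piecewise linear (PL) maps with finitely many pieces (Arora et al., 2018). In our constructions each state retains a flag, so that PL maps can treat the points and the two registers separately.

Two facts about a Lipschitz transformer will be used repeatedly. First, its states lie in a compact set independent of $A$, because heads take convex combinations. Second, moving all states by at most $\delta$ within this set moves the output of a layer by $O(\beta_n\delta)$. Indeed, changing logits by at most $\eta$ changes the softmax weights by at most $2\eta$ in $\ell^1$.

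### 2.2 Metrics and Uniform Approximation

Let $d_H$ be the Hausdorff metric, let $d_W$ be the 1-Wasserstein distance between empirical measures, and put $d_{HW}=\max(d_H,d_W)\le1$. Write $\|F\|=\sup_{A\in\mathcal F(\Omega)}|F(A)|$ and define
$$E(L,H)=\sup_F\,\inf_T\|F-T\|.$$
Here $F$ ranges over real functions that are 1-Lipschitz for $d_{HW}$, and $T$ over ReLU transformers with $L$ layers and $H$ heads.

One head suffices to capture $d_W$. Let $(\theta_j)$ be a finite PL partition of unity on $\Omega$ whose supports have diameter at most $r$. The *averaging head of mesh $r$* has all scores zero. Its values are the $\theta_j$, set to zero on the registers, and the indicator of the first register. It returns
$$p_j(A)=\frac1{n+2}\sum_{y\in A}\theta_j(y),\qquad s=\frac1{n+2}.$$
Put $\bar p=p/\|p\|_1$. Moving the mass assigned to each $\theta_j$ to one point of its support shows that $d_W(A,B)\le2r+\|\bar p(A)-\bar p(B)\|_1$. Since $\|p\|_1\ge1/3$, there is a $\delta>0$ such that
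$$\|p(A)-p(B)\|_\infty\le\delta\ \Longrightarrow\ d_W(A,B)\le4r.\tag{2}$$

The lemmas of this section are proved in the appendix.

**Lemma 2.1.** *Let $\Sigma:\mathcal F(\Omega)\to\mathbb R^D$ be bounded and let $\delta>0$. Suppose that $\|\Sigma(A)-\Sigma(B)\|_\infty\le\delta$ implies $|F(A)-F(B)|\le\epsilon$. Then $\|F-\rho\circ\Sigma\|\le\epsilon$ for some PL function $\rho$.*

### 2.3 Selection Networks

A *selection network* has sites $0,\dots,K$, and runs $L$ rounds with $m$ slots. Its input is a set $S\subseteq\{1,\dots,K\}$, and the sites in $S\cup\{0\}$ are *present*. The sets of *labels* are
$$\Lambda_0=\{0,\dots,K\},\qquad\Lambda_\ell=\Lambda_{\ell-1}^{m+1}.$$
For each $\lambda\in\Lambda_{\ell-1}$ and each slot, the network specifies a total order on $\Lambda_{\ell-1}$.

Each present site starts with its own index as its label. In round $\ell$, a present site with label $\lambda_0$ selects, for each slot, the highest label carried by a present site in the corresponding order. Its new label is $(\lambda_0,\lambda_1,\dots,\lambda_m)$, where $\lambda_1,\dots,\lambda_m$ are the selections. The output is an arbitrary function of the final label of site $0$.

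A label can only be carried by the site named in its leftmost entry, which we call its *owner*.

**Lemma 2.2.** *There is an absolute constant $C_0\ge1$ with the following property. If $m\ge3$ and $K>(C_0m)^L$, then some Boolean function of $S$ is computed by no selection network with $L$ rounds and $m$ slots.*

The next lemma is essentially due to Hao et al. (2022). Circuits have AND and OR gates of unbounded fan-in, and negations are free.

**Lemma 2.3.** *A Boolean function computed by a selection network has a circuit of depth $L+1$ and size $O(|\Lambda_L|)$.*

## 3 MAIN RESULTS

### 3.1 The Trichotomy

**Theorem 3.1.** *Exactly one of the following cases occurs.*

1. *$\alpha=0$. Then $E(L,H)\ge1/4$ for all $L,H$.*
2. *$\alpha>0$ and $\gamma=0$. Then, for an absolute constant $c>0$ and all $L,H\ge1$,*
$$\big(cH^{-1/d}\big)^L\le E(L,H)\le\big(8H^{-1/d}\big)^L.$$
3. *$\gamma>0$. Then $E(L,H)\le1/(2^H-1)$ whenever $L\ge3+\lfloor1/\gamma\rfloor$ and $H\ge d+2$. If $\beta_n=n$, then $E(3,d+2)=0$.*

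*The lower bounds are witnessed by functions that are 1-Lipschitz for $d_H$, and they hold for all Lipschitz transformers.*

We prove the upper bounds in this section and the lower bounds in Section 4.

### 3.2 Universal Approximation at Logarithmic Scale

The first construction groups points hierarchically, in the spirit of PointNet++ (Qi et al., 2017b).

**Theorem 3.2.** *Let $\alpha>0$, let $b\ge4$ be an integer, and put $r=\frac12(3/b)^L$. Suppose $|F(A)-F(B)|\le\epsilon$ whenever $d_{HW}(A,B)\le4r$. Then $\|F-T\|\le\epsilon$ for a ReLU transformer with $L$ layers and $b^d+1$ heads. In particular, every $d_{HW}$-uniformly continuous function is a uniform limit of ReLU transformers.*

*Proof.* Put $r_\ell=(b/3)^\ell r$, so that $r_L=1/2$. Let $Z$ be a finite $r$-net of $\Omega$. Each token stores its position and a vector $f\in[0,1]^Z$. The registers are positioned at the center of $\Omega$ and start with $f=0$. A point $x$ starts with $f_z=3-\|x-z\|/r$, clipped to $[0,1]$.

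In layer $\ell$, put $\tau=r_\ell/b$ and divide $[-r_\ell,r_\ell]^d$ into $b^d$ equal cubes. For the center $u$ of each cube, use one head with value $f$. For a query at position $x$, a register receives the score $-2M\tau$. A point $y$ receives a score within $M\tau/4$ of $-M\|y-x-u\|$. Such scores exist because sums of products of PL functions are dense in $\mathcal C(\Omega\times\Omega)$. The new $f$ is twice the sum of these heads' outputs, clipped to $[0,1]$.

We claim that after layer $\ell$:

(a) if $\operatorname{dist}(z,A)\ge3r$, then $f_z=0$ at every token;

(b) if some $a\in A$ has $\|a-z\|\le r$ and $\|a-x\|\le r_\ell$, then $f_z=1$ at the token $x$.

Property (a) holds initially and is preserved. Property (b) holds at $\ell=0$ for points, and the induction uses it only for points.

Given $a$ and $x$ as in (b), choose $u$ with $\|a-x-u\|\le\tau$. Call a point $y$ *good* if $\|y-x-u\|\le2\tau$. Every other token scores at least $M\tau/2$ below $a$. By (1), for large $M$ the good points receive at least half of the weight. Each good point has $\|y-a\|\le3\tau=r_{\ell-1}$, so it has $f_z=1$. This proves (b).

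Let $f(A)$ be the final vector of the first register. Suppose $\|f(A)-f(B)\|_\infty<1$. For $a\in A$, choose $z\in Z$ within $r$ of $a$. Then $f_z(A)=1$, so $f_z(B)>0$, and hence $\operatorname{dist}(a,B)\le4r$. By symmetry, $d_H(A,B)\le4r$.

Let the remaining head be the averaging head of mesh $r$. By (2), Lemma 2.1 applies to $\Sigma=(f,p)$. $\square$

To obtain the upper bound in Theorem 3.1(2), take $b=\lfloor(H-1)^{1/d}\rfloor$. If $b\le3$, the claimed bound exceeds $1$ and a constant output achieves it. Otherwise $H^{1/d}\le5b/4$, and so $4r\le(8H^{-1/d})^L$.

### 3.3 Universal Approximation at Polynomial Scale

Two layers can already compute the target, but only at amplitude $s=1/(n+2)$. The idea is to give each occupied cell a comparable total weight, as in inverse-density weighting (Wu et al., 2019). We obtain reciprocal counts from a register as in Weiss et al. (2021), and adapt a ReLU staircase from Rosenbluth et al. (2023).

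**Lemma 3.3.** *Let $\alpha>0$, let $F$ be $d_{HW}$-uniformly continuous, and let $\epsilon>0$. There is a bounded function $t$ with $\|F-t\|\le\epsilon$ and the following property. For every PL map $\Gamma$ on $\mathbb R$, two ReLU layers with $d+2$ heads can place $(s,\,s\,\Gamma(t(A)))$ in the first register.*

*Proof.* Choose $r\in(0,1)$ such that $d_{HW}(A,B)\le4r$ implies $|F(A)-F(B)|\le\epsilon/2$. For each color $c\in\{0,\dots,d\}$, take those cubes
$$r\Big(\boldsymbol j+\tfrac c{d+1}\boldsymbol 1+\big[0,\tfrac d{d+1}\big]^d\Big),\qquad\boldsymbol j\in\mathbb Z^d,$$
that meet $\Omega$, and call them $Q_k$. Each coordinate of a point lies in a gap of at most one color, so the cubes cover $\Omega$. Cubes of the same color are at least $4\tau$ apart, where $\tau=r/(4d+4)$.

Let $\chi_k(x)$ be $2-\operatorname{dist}(x,Q_k)/\tau$, clipped to $[0,1]$. Choose $M$ satisfying (1), and set
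$$m_k(y)=e^{-\beta_nM\operatorname{dist}(y,Q_k)},\qquad Z_k=\sum_{y\in A}m_k(y).$$

*Layer 1.* One head is the averaging head of mesh $r$. For each color $c$, another head gives the registers score $0$ and gives a point $y$ the score
$$-M\sum_{k\text{ of color }c}\chi_k(x)\operatorname{dist}(y,Q_k).$$
Its value is the indicator of the first register. Call its output $\lambda_c(x)$. If $Q_k$ has color $c$ and $\chi_k(x)=1$, then $\lambda_c(x)=1/(2+Z_k)$.

*Layer 2.* Head $c$ gives the registers score $0$, and gives a point $y$ the score $-M\min_k\operatorname{dist}(y,Q_k)$, with $k$ of color $c$. Its values are $\min(\chi_k(y),\lambda_c(y))$ for these $k$, set to zero on the registers, and the indicator of the first register. When $\chi_k(y)>0$, the nearest cube of that color is $Q_k$. The head therefore returns $w_k/Y_c$ and $1/Y_c$, where
$$w_k=\sum_{y\in A}m_k(y)\min(\chi_k(y),\lambda_c(y)),\qquad 2\le Y_c\le n+2.$$

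Let $Z_k'$ be the part of $Z_k$ contributed by points with $\chi_k=1$. By (1), $Z_k-Z_k'\le1$, and so
$$\frac{Z_k'}{3+Z_k'}\le w_k\le2.$$
Thus $w_k\ge1/4$ if $A$ meets $Q_k$. Also $w_k=0$ if $\operatorname{dist}(A,Q_k)\ge2\tau$. Consequently $\|w(A)-w(B)\|_\infty<1/4$ implies $d_H(A,B)\le r+2\tau\le4r$. By (2) and Lemma 2.1, a PL function $\rho$ of $\Sigma=(w,p)$ approximates $F$ within $\epsilon/2$.

*The final token map.* For $a\in[0,2]$, $\lambda\ge s$ and a positive integer $J$, consider
$$\frac1J\sum_{j=0}^{2J-1}\min\big(s,\,(J\lambda a-j\lambda)_+\big).$$
This is a PL function of $(s,\lambda,\lambda a)$. A summand equals $s$ when $Ja-j\ge1$ and vanishes when $Ja-j\le0$. Hence the expression equals $sa'$ with $|a'-a|\le1/J$.

Apply it with $\lambda=1/Y_c$ to each $w_k$, and with $\lambda=1$ to each $p_j$. We obtain $s\Sigma'$ with $\|\Sigma'-\Sigma\|_\infty\le1/J$. For large $J$, the bounded function $t=\rho(\Sigma')$ is within $\epsilon$ of $F$.

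Finally, take a ReLU network for $\Gamma\circ\rho$ and multiply all its biases by $s$. By positive homogeneity, this is a ReLU network that maps $(s,s\Sigma')$ to $s\Gamma(t)$. $\square$

A polynomial scale is what allows this small signal to be read out.

**Theorem 3.4.** *(a) If $\beta_n=n$, then ReLU transformers with three layers and $d+2$ heads uniformly approximate every $d_{HW}$-uniformly continuous function.*

*(b) If $\gamma>0$, $L\ge3+\lfloor1/\gamma\rfloor$ and $H\ge d+2$, then $E(L,H)\le1/(2^H-1)$.*

*Proof.* (a) Apply Lemma 3.3 with $\Gamma(t)=t$. In the third layer, the first register gives score $st$ to itself, $0$ to the second register, and $-1$ to each point. The head returns the weights $\pi_1,\pi_2$ of the two registers. These are bounded away from zero, since $nst$ is bounded and $ne^{-n}\le1$. As $ns=1-2s\ge1/3$, we have
$$t=\frac{\log(\pi_1/\pi_2)}{1-2s}.$$
This is continuous on a compact set containing all possible $(\pi_1,\pi_2,s)$, so a PL readout approximates it uniformly.

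(b) We first build an amplifier. Suppose the first register holds a number $z$. Give it score $Mz$, the second register score $-Mz$, and each point score $-M$. Use the values $1,-1,0$ respectively. With $u=\beta_nMz$, the output is
$$\frac{2\sinh u}{2\cosh u+ne^{-\beta_nM}}.$$
By (1), for large $M$ and $u\ge0$ this is at least $\frac23\tanh u\ge\frac12\min(1,u)$. Doubling it and clipping to $[-1,1]$ gives an odd function $\psi_n$ with $\psi_n(z)\ge\min(1,\beta_nMz)$ for $z\ge0$.

Put $J=\lfloor1/\gamma\rfloor+1$. Since $J\gamma>1$, a large $M$ gives $(\beta_nM)^J\ge n+2$ for every $n$. Then $J$ applications of $\psi_n$ send $\pm s$ to $\pm1$.

A 1-Lipschitz $F$ may be assumed to take values in $[0,1]$, and we clip $t$ to this interval. Let $\Gamma:[0,1]\to[-1,1]^H$ traverse at constant speed a Gray code, that is, a simple path of $2^H-1$ edges through all vertices of the cube.

Amplify each coordinate of $s\Gamma(t)$ for $J$ layers, using one head per coordinate. The $H-1$ coordinates that are constant on an edge containing $\Gamma(t)$ are recovered exactly. The other coordinate lies in $[-1,1]$. The result therefore lies on the same edge, and $\Gamma^{-1}$ maps it to within $1/(2^H-1)$ of $t$. Approximate $\Gamma^{-1}$ on the path by a PL function, and let $\epsilon\to0$. $\square$

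## 4 LIMITATIONS OF ATTENTION

Throughout this section $F$ is $d_H$-continuous, which allows us to repeat points. For fixed $n$, both $T(x_1,\dots,x_n)$ and $F(\{x_1,\dots,x_n\})$ are continuous on $\Omega^n$, and tuples with distinct entries are dense. Hence every tuple satisfies
$$|T(x_1,\dots,x_n)-F(\{x_1,\dots,x_n\})|\le\|F-T\|.\tag{3}$$
Copies of a point always have the same state.

Below the logarithmic scale, the clustering argument of Bueno & Hylton (2019, Theorem 4.1) carries over.

**Theorem 4.1.** *If $\alpha=0$, every Lipschitz transformer satisfies $\|F-T\|\ge\frac14(\sup F-\inf F)$.*

*Proof.* Let $\epsilon=\|F-T\|$ and $a\in A$. Pad $A$ with copies of $a$ to size $n$. The scores are bounded by some $C$, so in any head the tokens other than copies of $a$ have total weight at most
$$\frac{(|A|+2)e^{2C\beta_n}}{n-|A|}.$$
This tends to zero along a subsequence with $\beta_n=o(\log n)$. By induction on the layers, the states of $a$ and of the registers converge to limits depending only on $a$. So the output converges to a number $t(a)$, and (3) gives $|F(A)-t(a)|\le\epsilon$.

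For $a\in A$ and $b\in B$, consecutive terms of $F(A),\,t(a),\,F(\{a,b\}),\,t(b),\,F(B)$ therefore differ by at most $\epsilon$. $\square$

Taking $F(A)=\max_{x\in A}x_1$ proves Theorem 3.1(1).

At larger scales a head can overcome one heavy cluster. We instead give every location its own order of magnitude, chosen so that no head balances two locations.

**Lemma 4.2** (Collapse Lemma). *Let $\gamma=0$, and let $T$ be a Lipschitz transformer with $L$ layers, $H$ heads and $\|F-T\|<\epsilon$. For distinct $z_0,\dots,z_K\in\Omega$, put $A_S=\{z_j:j\in S\cup\{0\}\}$. Then some selection network with $L$ rounds and $3H$ slots has output at distance less than $\epsilon$ from $F(A_S)$ for every $S$.*

*Proof.* Fix a large $n$ from a subsequence on which $\beta_n=n^{o(1)}$. A site $j\ge1$ has one *member* $z_j$, of weight $\nu=1$. Site $0$ has three members: $z_0$, of weight $n$, and the two registers, each of weight $1$. Assign a slot to each pair of a member and a head. Unused slots receive arbitrary orders.

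*Ideal states.* We attach to every label an ideal state for each member of its owner. For $\Lambda_0$ these are the initial states. Suppose they are defined on $\Lambda_{\ell-1}$. For a state $h$, a head $i$ of layer $\ell$, and a label $\lambda\in\Lambda_{\ell-1}$ with ideal states $(h_y)$, put
$$W_i(h,\lambda)=\sum_y\nu_ye^{\beta_n\langle q_i(h),k_i(h_y)\rangle}.$$
Let $V_i(h,\lambda)$ be the average of the values $v_i(h_y)$, weighted by these summands.

Now consider a label $(\lambda_0,\dots,\lambda_{3H})$, and a member $x$ with ideal state $h_x$ in $\lambda_0$. Write $\lambda_{x,i}$ for the entry in slot $(x,i)$. The new ideal state of $x$ is
$$g\big(h_x,V_1(h_x,\lambda_{x,1}),\dots,V_H(h_x,\lambda_{x,H})\big).$$
Like the true states, all ideal states lie in a compact set independent of $n$. Crucially, they are now fixed, and no multiplicities have been chosen.

*Multiplicities.* Set $N_0=1$. Given $N_1,\dots,N_K$, let slot $(x,i)$ of $\lambda_0$ order the labels $\lambda$ by their *priority*
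$$\log W_i(h_x,\lambda)+\log N_{\operatorname{owner}(\lambda)},$$
with ties broken arbitrarily. Let $P$ be the total number of pairs of labels compared in all these orders. It does not depend on $n$. Put $b=\lfloor n^{1/(2P+2)}\rfloor$.

Choose $N_1,\dots,N_K$ successively from $\{b,b^2,\dots,b^{P+1}\}$ so that, in each of these orders, priorities of labels with different owners differ by at least $\frac12\log b$. This is possible because a comparison with an earlier owner forbids an open interval of length $\log b$ for $\log N_j$. It therefore excludes at most one of the $P+1$ choices.

This defines a selection network. Its output is $\rho$ of the final ideal state of the first register.

*Comparison.* Given $S$, form an $n$-tuple with $N_j$ copies of $z_j$ for each $j\in S$, and fill the remaining entries with $z_0$. Since $N_j\le\sqrt n$, there are at least $n-K\sqrt n$ copies of $z_0$.

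Let $\delta_\ell$ be the largest distance, after layer $\ell$, between the true state of a member of a present site and its ideal state in the label that the site carries. Then $\delta_0=0$.

In a head of layer $\ell$, replace the true states by the ideal ones, and the multiplicity of $z_0$ by $n$. The output changes by $O(\beta_n\delta_{\ell-1}+n^{-1/2})$. It becomes the average of the vectors $V_i(h_x,\lambda)$ over the carried labels, weighted by the exponentials of their priorities. These labels have different owners, so the selected one outweighs every other by a factor of at least $\sqrt b$. Thus
$$\delta_\ell\le C\big(\beta_n\delta_{\ell-1}+b^{-1/2}\big),$$
where $C$ is independent of $n$ and $S$. Hence $\delta_L=O(\beta_n^L\,n^{-1/(4P+4)})$, which tends to zero along the subsequence. The lemma follows from (3). $\square$

For an explicit target, define the *coverage*
$$\operatorname{Cov}(A)=\int_\Omega\operatorname{dist}(z,A)\,dz.$$
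It is 1-Lipschitz for $d_H$, so PointNet approximates it.

**Theorem 4.3.** *Let $\gamma=0$ and $L,H\ge1$.*

*(a) Some $F$ that is 1-Lipschitz for $d_H$ satisfies $\|F-T\|\ge(cH^{-1/d})^L$ for every Lipschitz transformer with $L$ layers and $H$ heads. Here $c>0$ is absolute.*

*(b) Every such transformer satisfies $\|\operatorname{Cov}-T\|\ge c'H^{-C'}$, where $c',C'>0$ depend only on $d$ and $L$.*

*Proof.* (a) Put $G=\lfloor(3C_0H)^{L/d}\rfloor+1$, and take the grid $\{0,1/G,\dots,1\}^d$ as the sites. Then $K\ge G^d>(3C_0H)^L$. By Lemma 2.2, some $\{0,1\}$-valued function $f(S)$ is computed by no selection network with $L$ rounds and $3H$ slots.

Distinct sets $A_S$ are at Hausdorff distance at least $1/G$. Therefore
$$F(A)=\min_S\big(f(S)/G+d_H(A,A_S)\big)$$
is 1-Lipschitz and satisfies $F(A_S)=f(S)/G$. If $\|F-T\|<1/(2G)$, then thresholding the network from Lemma 4.2 computes $f$, a contradiction. Finally, $1/(2G)\ge(cH^{-1/d})^L$ for $c=1/(12C_0)$.

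(b) For a positive integer $G$, let $B$ be the same grid, and let $X$ be any set of centers of its $G^d$ cells. Every point of $\Omega$ is within $1/(2G)$ of $B$. So a center lowers the distance function only inside its own cell, and
$$\operatorname{Cov}(B\cup X)=\operatorname{Cov}(B)-\kappa G^{-d-1}|X|$$
for a constant $\kappa=\kappa(d)>0$.

Suppose $\|\operatorname{Cov}-T\|<\frac\kappa2G^{-d-1}$. Apply Lemma 4.2 to the grid points and centers, with $z_0\in B$, and fix all grid points to be present. The output determines $|X|$, and hence its parity. By Lemma 2.3, parity of $G^d$ bits has a circuit of depth $L+1$ and size $\exp(O_{d,L}(H^L\log2G))$.

By Håstad (1986), depth-$D$ circuits for parity of $N$ bits have size at least $\exp(c_DN^{1/D})$ for large $N$. This gives a contradiction for some $G$ that is bounded by a polynomial in $H$ depending only on $d$ and $L$. $\square$

This completes the proof of Theorem 3.1. We close by showing that its third case cannot always be improved to zero error.

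**Theorem 4.4.** *If $\gamma=\infty$, then $E(L,H)>0$ for all $L,H$.*

*Proof.* Choose $K$ with $2^K>(K+3)^{(2H+1)^L}$, and distinct points $z_0,\dots,z_K$. Choose $F$, 1-Lipschitz for $d_H$, with distinct values on the $2^K$ sets $A_S$. Let $T$ be a ReLU transformer. For each $S$, repeat every $z_j\in A_S$ exactly $b^{j+1}$ times, and let the integer $b$ tend to infinity.

First replace each softmax by the average over the tokens of maximal score. A rational function of $b$ eventually has constant sign, and the token maps are PL. By induction, every state is eventually a bounded rational function of $b$. In particular the states converge, and for large $b$ any two unequal scores differ by at least $b^{-C}$, for some $C$.

By the stability estimate of Section 2.1, restoring the softmax changes the output by $O(\beta_n^L\,n\,e^{-\beta_nb^{-C}})$. This tends to zero, because $n\ge b$ and $\beta_n$ is superpolynomial.

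In the limit, a head returns the value of the heaviest maximizing point if there is one. Otherwise it returns the value of one register, or the mean of both. In every case it returns $\frac12(v_i(h)+v_i(h'))$ for two limiting states $h,h'$ of the previous layer.

Let $U_\ell$ be the set of limiting states after layer $\ell$, over all $S$. Then $|U_0|\le K+3$ and $|U_\ell|\le|U_{\ell-1}|^{2H+1}$. So two different inputs $S$ have the same limiting output. By (3), $\|F-T\|$ is at least half the smallest gap between the values $F(A_S)$. $\square$

## 5 CONCLUSIONS AND FUTURE WORK

In the model studied here, softmax attention merges PointNet and DeepSets exactly when its logits are scaled at least logarithmically. At subpolynomial scales the cost is polynomial in the accuracy at fixed depth, and each additional layer improves the exponent. Width cannot replace heads. The linear scale removes the need for more layers or heads, while superpolynomial scales lose this property for ReLU networks.

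These results concern exact arithmetic and arbitrarily large clouds, and the clouds used in Lemma 4.2 are extremely unbalanced. At what cardinality does the collapse become visible for a given bound on the weights? Which polynomial scales, besides the linear one, are universal with boundedly many layers and heads? And what is the exact rate for the coverage function?

## A APPENDIX

*Proof of Lemma 2.1.* Take a locally finite triangulation of $\mathbb R^D$ with simplices of diameter at most $\delta/2$. If a vertex is within $\delta/2$ of some $\Sigma(B)$, assign it the value $F(B)$ for one such $B$. Assign $0$ to all other vertices and interpolate linearly. Only finitely many vertices have nonzero values, so the resulting $\rho$ is PL. Each $\rho(\Sigma(A))$ is a convex combination of values $F(B)$ with $\|\Sigma(A)-\Sigma(B)\|_\infty\le\delta$. $\square$

*Proof of Lemma 2.2.* Put $k=\lceil\log_2(K+1)\rceil$ and $D=3(m+k+1)$.

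The first-round label of a site is found by scanning each of its $m$ orders from the top until a present site is reached. If we never repeat a query, this is a decision tree with at most $m$ positive answers on each path. For uniformly random $S$, the probability that it makes more than $D$ queries is at most
$$\Pr[\operatorname{Bin}(D,\tfrac12)\le m]\le2^m(3/4)^D\le2^{-k-1}.$$
So at least half of all inputs are *typical*, meaning that none of the $K+1$ trees makes more than $D$ queries.

On typical inputs, a first-round label can be named by a site and a leaf of depth at most $D$. There are at most $M_1=2^{k+D}$ such names. Labels after round $\ell$ are named by tuples of these, and there are at most $M_\ell=M_1^{(m+1)^{\ell-1}}$ of them.

The Boolean function computed by the network is determined by the following data.

- The trees cut at depth $D$, which also determine the typical inputs. Each node queries a site, stops, or is cut. This takes at most $2(k+1)M_1\le M_L^2$ bits.
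- The orders induced on names in the later rounds. These take at most $\sum_{\ell=1}^{L-1}mM_\ell^3\le\sum_{\ell=1}^{L-1}M_{\ell+1}\le2M_L$ bits, since $3\le m\le M_1$.
- The output on each final name, which takes at most $M_L$ bits.
- The values on atypical inputs, which take at most $2^{K-1}$ bits.

If all $2^{2^K}$ Boolean functions are computed, then $2^K\le2^{K-1}+2M_L^2$. Taking logarithms,
$$K\le2+6(m+1)^L+8k(m+1)^{L-1}.$$
Since $k=O(\sqrt K)$, this first gives $K=O((m+1)^{2L})$, and hence $k=O(Lm)$. Substituting again gives $K=O(L(m+1)^L)$, which is at most $(C_0m)^L$ for an absolute constant $C_0$. $\square$

*Proof of Lemma 2.3.* Let $P_\lambda(S)$ say that a present site carries $\lambda$. For $\lambda\in\Lambda_0$, this is an input bit or the constant $1$.

The predicate $P_{(\lambda_0,\dots,\lambda_m)}$ is the conjunction of $P_{\lambda_0},\dots,P_{\lambda_m}$ and of all $\neg P_\lambda$ such that $\lambda$ lies above $\lambda_i$ in the $i$-th order of $\lambda_0$, for some $i$. Each round therefore adds one level of AND gates, with one gate per label. The output is the OR of $P_\lambda$ over the accepting final labels owned by site $0$. $\square$
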